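# On the critical step size of the augmented Lagrangian method with full Jacobian decomposition for generic and random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method with full Jacobian decomposition treats an $m$-block separable convex program with $l$ linear constraints by parallel subproblems followed by a relaxation step. Its convergence theory requires a step size of order $1/m$, although far larger step sizes have been observed to work. We ask what the critical step size is for typical data, where "critical" refers to convergence from every initial iterate. First, for finite convex objectives, compact block domains, full column rank blocks, and almost every linear cost term and feasible right-hand side, we identify its limit as the penalty tends to zero. This limit is at least $2(1-\sqrt{1-1/l})$, whatever the number of blocks, and the bound is sharp. Second, for the $n\times n$ assignment problem, where $m=n^2$, with independent uniform costs and penalty $\kappa/n$ for fixed $\kappa$, the critical step size is $(4+o(1))\log\log n/\log n$ with probability tending to one. Above this value the method has a cycle of period two. With a suitable step size below it and a zero initial iterate, the ergodic errors after $N$ iterations are $O(\log^5 n/N)$.

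**Key words.** convex programming, augmented Lagrangian method, Jacobian decomposition, step size, random assignment problem

**AMS subject classifications.** 90C25, 90C05, 65K05, 60C05

## 1. Introduction

We consider the separable convex model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\qquad b\in\Re^l. \tag{1.1}$$

Throughout, each $\theta_i$ is a finite convex function, each $\mathcal X_i$ is a nonempty compact convex set, and each $A_i$ has full column rank. The augmented Lagrangian method (ALM) with full Jacobian decomposition, penalty $\beta>0$ and step size $\alpha\in(0,2)$ updates $w=(x,\lambda)$ by

$$\begin{cases}\tilde x_i^k=\arg\min\limits_{x_i\in\mathcal X_i}\big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac\beta2\|A_ix_i+\sum_{j\ne i}A_jx_j^k-b\|^2\big\},\quad i=1,\dots,m,\\ \tilde\lambda^k=\lambda^k-\beta(\sum_iA_i\tilde x_i^k-b),\\ w^{k+1}=w^k-\alpha(w^k-\tilde w^k).\end{cases} \tag{1.2}$$

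He, Hou and Yuan [8] showed that the unrelaxed scheme $\alpha=1$ can diverge. They proved convergence for

$$0<\alpha<\bar\alpha(m+1),\qquad\text{where}\quad\bar\alpha(\rho):=2\big(1-\sqrt{1-1/\rho}\,\big)\sim1/\rho . \tag{1.3}$$

Later work has mainly escaped (1.3) by changing the scheme, through proximal terms [4] or a rank-two correction [9]. For related Jacobian schemes [3, 14], $m$ can be replaced by the largest number of blocks that share a constraint. Small penalties are known to help multi-block splitting when the objectives are strongly convex [7].

These results do not explain an experiment in [8, Table 1]. On a random $10\times10$ assignment problem with a penalty proportional to $1/n$, (1.3) allows $\alpha<0.01$. Yet $\alpha=0.6$ converged, about seventy-five times faster, while $\alpha=0.7$ failed. The same break appeared for $n=5$. Unexpectedly large step sizes on this problem have also been exploited for a primal-dual method in [16].

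Define the *critical step size* $\alpha_c$ as the supremum of all $\alpha_0\le2$ such that, for every $\alpha\in(0,\alpha_0)$, (1.2) converges to a saddle point from every initial iterate. *What is $\alpha_c$ when the data are typical rather than worst possible?* We are not aware of an earlier answer.

Our first contribution concerns generic data. Add a term $c^Tx$ to the objective. For almost every $(c,b)$ for which (1.1) is feasible, we prove that

$$\lim_{\beta\downarrow0}\alpha_c=\bar\alpha(\rho_*),\qquad 1\le\rho_*\le\min\{l,m\},$$

where $\rho_*$ is an explicit quantity attached to the solution (Theorem 4.3). The number of constraints thus replaces the number of blocks, as it does in Shapley–Folkman estimates of duality gaps [1]. No smoothness or strong convexity is assumed.

Our second contribution concerns the setting of the experiment, where the penalty is prescribed and $l$ is large. For independent uniform costs and $\beta=\kappa/n$ with $\kappa>0$ fixed, we prove that

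$$\alpha_c\cdot\frac{\log n}{\log\log n}\longrightarrow4\quad\text{in probability}$$

(Theorem 6.5). In comparison, (1.3) gives about $1/n^2$, and no bound that ignores the costs can exceed about $1/n$ (Remark 3.4). On the other hand, every fixed step size eventually fails from some initial iterate.

Our third contribution is an ergodic rate for the same random problem, started at zero, whose dependence on $n$ is polylogarithmic (Theorem 6.6).

Section 2 fixes notation, and section 3 develops one tool for convergence and one for divergence. Section 4 treats generic data. Section 5 gives a deterministic criterion for assignment problems, which section 6 applies to random costs. Section 7 concludes, and the appendix proves a lemma on nearly optimal assignments.

## 2. Preliminaries

### 2.1. A compact form of (1.2)

Let $A=(A_1,\dots,A_m)$, $\mathcal X=\prod_i\mathcal X_i$ and $D=\operatorname{diag}(A_i^TA_i)$. Let $f$ be the objective on $\mathcal X$, extended by $+\infty$. A saddle point satisfies $A^T\lambda^*\in\partial f(x^*)$ and $Ax^*=b$. Given one, we write

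$$B(x)=f(x)-f(x^*)-(\lambda^*)^T(Ax-b)\ge0 .$$

Put $\Delta a^k=a^{k+1}-a^k$ for any sequence, and

$$d^k=\tilde x^k-x^k,\qquad\sigma^k=Ax^k-b,\qquad y^k=A\tilde x^k-b=\sigma^k+Ad^k .$$

Then (1.2) is equivalent to

$$A^T(\lambda^k-\beta\sigma^k)-\beta Dd^k\in\partial f(\tilde x^k),\qquad\Delta x^k=\alpha d^k,\qquad\Delta\lambda^k=-\alpha\beta y^k. \tag{2.1}$$

### 2.2. Some notation

Let $\omega(\alpha)=\alpha-\alpha^2/4$. This function increases on $(0,2)$, and $\omega(\bar\alpha(\rho))=1/\rho$ for $\rho\ge1$.

In sections 4 and 5, a sum over iterations runs over $k=0,\dots,N-1$, and $O(1)$ denotes a quantity bounded independently of $N$. We omit the superscript $k$ when no confusion can arise. Since $\tilde x^k\in\mathcal X$ and $|1-\alpha|<1$, the sequences $x^k,d^k,\sigma^k,y^k$ are bounded. Shifting the index in a sum of their squared norms therefore changes it by $O(1)$.

## 3. An energy inequality and a variational principle

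**Lemma 3.1.** *For a saddle point $(x^*,\lambda^*)$, let*

$$V^k=\beta^{-2}\|\lambda^k-\lambda^*\|^2+\|x^k-x^*\|_D^2+(1-\alpha)\|\sigma^k\|^2 .$$

*Then*

$$\frac{\Delta V^k}{\alpha}\le-(2-\alpha)\big(\|d^k\|_D^2+\|\sigma^k\|^2-\alpha\|Ad^k\|^2\big)-\frac2\beta B(\tilde x^k). \tag{3.1}$$

*Proof.* The subgradient inequality for (2.1), tested at $x^*$, gives

$$B(\tilde x)\le\langle\lambda-\lambda^*,y\rangle-\beta\langle\sigma,y\rangle-\beta\langle Dd,\tilde x-x^*\rangle .$$

The increments of the three terms of $V$, divided by $\alpha$, are

$$-\tfrac2\beta\langle\lambda-\lambda^*,y\rangle+\alpha\|y\|^2,\qquad2\langle Dd,\tilde x-x^*\rangle-(2-\alpha)\|d\|_D^2,\qquad(1-\alpha)\big(2\langle\sigma,Ad\rangle+\alpha\|Ad\|^2\big).$$

Add them, use the first inequality, and substitute $y=\sigma+Ad$. The terms $\langle\sigma,Ad\rangle$ cancel, and (3.1) follows. ∎

**Corollary 3.2.** *If a saddle point exists and $\sum_{k\ge0}\|Ad^k\|^2<\infty$, then $w^k$ converges to a saddle point.*

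*Proof.* The sequence $V^k$ is bounded below. By (3.1), it converges for every saddle point, and $d^k\to0$, $\sigma^k\to0$. Hence $w^k$ is bounded, and by (2.1) its cluster points are saddle points. Taking a cluster point as $(x^*,\lambda^*)$ gives $V^k\to0$, and so $w^k\to(x^*,\lambda^*)$. ∎

The next lemma produces cycles without following any trajectory. An analogous description of period-two orbits is known for gradient descent [12].

**Lemma 3.3.** *Assume that $\mathcal X$ is polyhedral or $b\in\operatorname{int}A\mathcal X$, and let $f^*$ be the optimal value. Suppose that $A\bar x=b$, $\bar x\pm h\in\mathcal X$, and*

$$\frac{f(\bar x+h)+f(\bar x-h)}2-f^*<\frac{\beta}{2-\alpha}\big(\omega(\alpha)\|Ah\|^2-\|h\|_D^2\big). \tag{3.2}$$

*Then (1.2) has a cycle of period two.*

*Proof.* Let $Q=\frac\beta{2-\alpha}(\omega(\alpha)A^TA-D)$. Minimize

$$\tfrac12f(\bar x+h)+\tfrac12f(\bar x-h)-h^TQh$$

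over the compact set $\{A\bar x=b,\ \bar x\pm h\in\mathcal X\}$. By (3.2), the minimum is below $f^*$, so a minimizer $(\bar x,h)$ has $h\ne0$. It also solves the convex problem obtained by linearizing the quadratic term at $h$. Under either assumption that problem has a multiplier $\bar\lambda$, and

$$A^T\bar\lambda\pm2Qh\in\partial f(\bar x\pm h).$$

Define

$$w_\pm=\Big(\bar x\mp\frac{\alpha}{2-\alpha}h,\ \ \bar\lambda\pm\frac{\alpha\beta}2Ah\Big).$$

At $w_\pm$, the choice $\tilde x=\bar x\pm h$ gives $d=\pm\frac2{2-\alpha}h$, $\sigma=\mp\frac\alpha{2-\alpha}Ah$ and $y=\pm Ah$. Since $\frac\alpha2+\frac\alpha{2-\alpha}=\frac{2\omega(\alpha)}{2-\alpha}$, the vector in (2.1) equals $A^T\bar\lambda\pm2Qh$. Thus $\bar x\pm h$ is the predictor at $w_\pm$, and the updates in (2.1) map $w_\pm$ to $w_\mp$. ∎

*Remark 3.4.* For the assignment problem (5.1) below with zero costs and $n\ge2$, take all entries of $\bar x$ and $h$ equal to $1/n$. Then (3.2) holds whenever $\alpha>\bar\alpha(n)$. A step size valid for all costs is therefore at most $\bar\alpha(n)\sim1/n$.

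## 4. Critical step size for generic data

In this section the objective is $f(x)=f_0(x)+c^Tx$, where $f_0$ and $A$ are fixed and $A\mathcal X$ has nonempty interior. Genericity is obtained from a Sard-type argument, in the spirit of [15]. Let $P$ be the Euclidean proximal map of $f_0$, and define the Lipschitz map

$$\Theta(\zeta,\lambda)=\big(A^T\lambda-\zeta+P(\zeta),\ AP(\zeta)\big).$$

The saddle points for the data $(c,b)$ are the pairs $(P(\zeta),\lambda)$ with $\Theta(\zeta,\lambda)=(c,b)$.

Call $(c,b)$ *nondegenerate* if $b\in\operatorname{int}A\mathcal X$ and $\Theta$ has an invertible derivative at every preimage of $(c,b)$. For such a preimage $(\zeta^*,\lambda^*)$, put

$$J=P'(\zeta^*),\qquad F=\ker(I-J),\qquad\rho_*=\max_{0\ne h\in F}\frac{\|Ah\|^2}{\|h\|_D^2},$$

with $\rho_*=1$ if $F=\{0\}$. Let $\Pi$ be the orthogonal projector onto $F^\perp$. For a linear program with box constraints, $F$ is spanned by the variables strictly between their bounds at the solution.

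**Lemma 4.1.** *Almost every $(c,b)$ with $b\in A\mathcal X$ is nondegenerate. For nondegenerate data, the saddle point is unique, $AJ$ is onto, $A$ is injective on $F$, and $1\le\rho_*\le\min\{l,m\}$.*

*Proof.* By Rademacher's theorem and the area formula, the points at which $\Theta$ is nondifferentiable or singular have a null image. The boundary of $A\mathcal X$ is also null. This proves the first claim.

For nondegenerate data a saddle point exists. The preimages of $(c,b)$ are isolated and form a convex set, so there is exactly one. The derivative of $\Theta$ there is

$$(\eta,\mu)\mapsto\big(A^T\mu-(I-J)\eta,\ AJ\eta\big).$$

Its invertibility shows that $AJ$ is onto and that $A$ is injective on $F$. In particular, $\dim F\le l$.

Since $J$ is block diagonal, $F$ is a product of subspaces $F_i$, at most $\min\{l,m\}$ of which are nonzero. The Cauchy–Schwarz inequality gives $\rho_*\le\min\{l,m\}$. A vector supported on one block gives $\rho_*\ge1$. ∎

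For a vector $\eta$, set $x_\eta=P(\zeta^*+\eta)$ and $g_\eta=\eta-(x_\eta-x^*)\in\partial B(x_\eta)$. Then

$$x_\eta-x^*=J\eta+o(\|\eta\|),\quad g_\eta=(I-J)\eta+o(\|\eta\|),\quad0\le B(x_\eta)\le\langle g_\eta,x_\eta-x^*\rangle\le\|\eta\|^2. \tag{4.1}$$

**Lemma 4.2.** *For nondegenerate data and every $\epsilon>0$, there is $C_\epsilon$ such that*

$$\|\Pi(x-x^*)\|^2\le\epsilon\|Ax-b\|^2+C_\epsilon B(x)\qquad\forall x\in\mathcal X .$$

*Proof.* By (4.1), $\langle(I-J)\eta,J\eta\rangle\ge0$ for all $\eta$. Hence, for some $c_0>0$,

$$\langle\eta,(I-J)\eta\rangle\ge\|(I-J)\eta\|^2\ge c_0\|\Pi\eta\|^2 .$$

Let $\xi=x-x^*$ and $\eta=t\xi$. As $t\downarrow0$, uniformly over $x\in\mathcal X$,

$$B(x)\ge B(x_\eta)+\langle g_\eta,x-x_\eta\rangle\ge\langle g_\eta,\xi\rangle-\|\eta\|^2\ge tc_0\|\Pi\xi\|^2-o(t)\|\xi\|^2 .$$

Injectivity of $A$ on $F$ gives $\|\xi\|^2\le C(\|A\xi\|^2+\|\Pi\xi\|^2)$. It remains to fix $t$ small enough. ∎

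**Theorem 4.3.** *Let $(c,b)$ be nondegenerate.*

1. *For every $\alpha_0\in(0,\bar\alpha(\rho_*))$ there is $\beta_0>0$ such that (1.2) converges from every initial iterate whenever $\alpha\le\alpha_0$ and $\beta\le\beta_0$.*
2. *For every $\alpha\in(\bar\alpha(\rho_*),2)$ and every $\beta>0$, (1.2) has a cycle of period two.*

*Consequently, $\lim_{\beta\downarrow0}\alpha_c=\bar\alpha(\rho_*)\ge\bar\alpha(l)$.*

*Proof.* 1. Since $\omega(\alpha_0)\rho_*<1$, the form $\|d\|_D^2-(\omega(\alpha_0)+2\epsilon_1)\|Ad\|^2$ is positive definite on $F$ for some $\epsilon_1\in(0,1)$. Adding $C_0\|\Pi d\|^2$ with $C_0$ large makes it nonnegative everywhere. Moreover,

$$\alpha^2\sum\|Ad\|^2=\sum\|\Delta\sigma\|^2\le4\sum\|\sigma\|^2+O(1).$$

Apply this bound to the fraction $1-\epsilon_1$ of $\sum\|\sigma\|^2$. For $\alpha\le\alpha_0$ we obtain

$$\sum\big(\|d\|_D^2+\|\sigma\|^2-\alpha\|Ad\|^2\big)\ge\epsilon_1\sum\big(\|Ad\|^2+\|\sigma\|^2\big)-C_0\sum\|\Pi d\|^2-O(1). \tag{4.2}$$

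Next, sum the identity

$$\alpha^{-1}\Delta\|\Pi(x-x^*)\|^2=2\langle\Pi d,\Pi(\tilde x-x^*)\rangle-(2-\alpha)\|\Pi d\|^2$$

and use Young's inequality. This gives

$$\sum\|\Pi d\|^2\le\frac4{(2-\alpha_0)^2}\sum\|\Pi(\tilde x-x^*)\|^2+O(1).$$

By Lemma 4.2 and $\|y\|^2\le2\|Ad\|^2+2\|\sigma\|^2$, there is $C_1>0$, independent of $\alpha\le\alpha_0$ and $\beta$, such that

$$C_0\sum\|\Pi d\|^2\le\frac{\epsilon_1}2\sum\big(\|Ad\|^2+\|\sigma\|^2\big)+C_1\sum B(\tilde x)+O(1).$$

Insert this and (4.2) into the sum of (3.1). If $\beta\le1/C_1$, the terms involving $B$ have a favorable sign, and $\sum\|Ad\|^2=O(1)$. Corollary 3.2 applies.

2. Choose $h_0\in F$ with $\omega(\alpha)\|Ah_0\|^2>\|h_0\|_D^2$. By (4.1),

$$x_{\pm th_0}=x^*\pm th_0+o(t),\qquad B(x_{\pm th_0})=o(t^2).$$

The midpoint of these two points has a constraint residual $\varrho_t=o(t)$, which we now correct.

Choose $\eta_1,\dots,\eta_l$ that $AJ$ maps to the coordinate vectors. For small $s$, the convex hull of the residuals $Ax_{\pm s\eta_j}-b$ contains the ball of radius $s/(2\sqrt l)$ about zero. Take $s=2\sqrt l\|\varrho_t\|$. By (4.1), a convex combination $p_t$ of the points $x_{\pm s\eta_j}$ satisfies

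$$Ap_t-b=-\varrho_t,\qquad p_t=x^*+o(t),\qquad B(p_t)=o(t^2).$$

Define $\bar x\pm h=\frac12(x_{\pm th_0}+p_t)$. Then $A\bar x=b$ and $h=th_0/2+o(t)$. The left side of (3.2) equals $\frac12B(\bar x+h)+\frac12B(\bar x-h)=o(t^2)$, while the right side is at least a positive multiple of $t^2$. Lemma 3.3 completes the proof. ∎

*Remark 4.4.* The bound $\bar\alpha(l)$ is sharp. Take $m=l$, $\mathcal X_i=[0,1]$, $\theta_i=0$, and an invertible $A$ with nearly parallel unit columns. On the open set of data with $b\in A(0,1)^l$, we have $J=I$, and $\rho_*=\|A\|^2$ is as close to $l$ as we wish.

*Remark 4.5.* For $l=1$ the limit is $2$. Thus, with one constraint and any number of blocks, the unrelaxed scheme converges for almost all data once $\beta$ is small enough. The required smallness depends on the data.

## 5. A convergence criterion for the assignment problem

We now consider

$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ \Big|\ \sum_jx_{ij}=1\ \ \forall i,\quad\sum_ix_{ij}=1\ \ \forall j,\quad0\le x_{ij}\le1\Big\}, \tag{5.1}$$

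with one block for each of the $n^2$ entries. Here $A$ is the incidence matrix of the complete bipartite graph, $b=\mathbf 1$ and $D=2I$. A *line* is a row or a column of the cost matrix.

Fix an optimal assignment $x^*$ and a multiplier $\lambda^*$ whose reduced costs $r=c-A^T\lambda^*$ satisfy $r\ge0$ and $r^Tx^*=0$. Then $B(x)=r^Tx$. The predictor $\tilde x^k$ is the projection onto $\mathcal X=[0,1]^{n^2}$ of

$$\zeta^k=x^k+\tfrac12\big(A^T(\lambda^k/\beta-\sigma^k)-c/\beta\big),$$

and

$$\Delta\zeta^k=\alpha\big(d^k-A^T(y^k-\sigma^k/2)\big). \tag{5.2}$$

Partition the entries into sets $E_1,E_2,E_3$. Let $A_{[s]}$ be $A$ with the columns outside $E_s$ replaced by zero.

**Assumption 5.1.** For some $\epsilon\in(0,1)$ and $K\ge1$, with $\delta=\epsilon^4/(10^4K)^2$, we have $\alpha\le\delta$ and:

- (a) $\alpha\|A_{[1]}\|^2\le2-\epsilon$;
- (b) every line has at most $K/\alpha$ entries in $E_2$, and $r_e\ge\alpha\beta/\delta$ for $e\in E_2$;
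- (c) $\alpha\beta\|A_{[3]}x\|^2\le\delta\,r^Tx$ for all $x\in\mathcal X$.

Only the nearly tight entries $E_1$ are subject to a sharp spectral condition. The entries in $E_2$ may be too numerous for that condition. They will be controlled because $y^k\ge-\mathbf 1$ limits how fast $\zeta^k$ can increase.

Since $x^k\ge(1-\alpha)^kx^0$, we may discard finitely many iterations and assume $x^k\ge-\mathbf 1$ for all $k$. Define

$$Y=\alpha\sum\|y\|^2,\qquad Z=\sum\big(\|d\|^2+\|\sigma\|^2+r^T\tilde x/\beta\big).$$

Using $\|Ad\|^2\le2\|y\|^2+2\|\sigma\|^2$ and $\alpha\le1/8$ in (3.1), we get

$$V^N/\alpha+Z\le V^0/\alpha+4Y. \tag{5.3}$$

To bound $Y$, we compare consecutive predictors, as in the off-by-one inequalities of [11]. Let

$$\Psi(\zeta)=\max_{x\in\mathcal X}\big\{\zeta^Tx-\tfrac12\|x\|^2\big\}-\zeta^Tx^*+\tfrac12\|x^*\|^2\ge0 .$$

**Lemma 5.2.** *Under Assumption 5.1,*

$$Y\le\tfrac12\sum\big(\alpha\|\Delta y\|^2-\|\Delta\tilde x\|^2\big)+\sqrt\delta\,(Y+Z)+O(1).$$

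*Proof.* The function $\Psi$ is convex with a 1-Lipschitz gradient, and $\nabla\Psi(\zeta^k)=\tilde x^k-x^*$. Therefore

$$\Delta\Psi(\zeta^k)\le\langle\tilde x^{k+1}-x^*,\Delta\zeta^k\rangle-\tfrac12\|\Delta\tilde x^k\|^2 .$$

By (5.2), the inner product equals

$$\alpha\langle d^{k+1},d^k\rangle+\tfrac12\Delta\|x^k-x^*\|^2+\tfrac{\alpha^2}2\|d^k\|^2-\alpha\langle y^{k+1},y^k\rangle+\tfrac\alpha2\langle y^{k+1},\sigma^k\rangle .$$

Now use

$$\langle y^{k+1},y^k\rangle=\|y^k\|^2+\tfrac12\Delta\|y^k\|^2-\tfrac12\|\Delta y^k\|^2,\qquad\tfrac\alpha2\langle y^{k+1},\sigma^k\rangle\le\tfrac{\sqrt\alpha}4\big(\alpha\|y^{k+1}\|^2+\|\sigma^k\|^2\big).$$

Summing over $k$, with $\Psi\ge0$ and $\alpha+\alpha^2/2\le\sqrt\delta$, proves the claim. ∎

**Lemma 5.3.** *Let $g^k=A_{[2]}\tilde x^k$ and $\hat g^k=A_{[3]}\tilde x^k$. Under Assumption 5.1,*

$$\alpha\sum\|\Delta(g+\hat g)\|^2\le50K\sqrt\delta\,(Y+Z)+O(1).$$

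*Proof.* Condition (c) gives $\alpha\sum\|\Delta\hat g\|^2\le4\delta Z+O(1)$.

For $g$, we use $d\le2\cdot\mathbf 1$ and $y\ge-\mathbf 1$ in (5.2). The projection is nondecreasing and 1-Lipschitz in each coordinate, so

$$\Delta\tilde x\le\alpha\big(4\cdot\mathbf 1+\tfrac12A^T|\sigma|\big).$$

Condition (b) gives $\|A_{[2]}A_{[2]}^T\|\le2K/\alpha$. Since $g\ge0$, it follows that

$$\langle g^{k+1},\Delta g^k\rangle\le4K\|g^{k+1}\|_1+K\|g^{k+1}\|\,\|\sigma^k\|. \tag{5.4}$$

Also by (b), $\alpha\|g\|_1\le2\delta\,r^T\tilde x/\beta$. From $0\le g\le\mathbf 1+y$ we get $\|g\|^2\le\|g\|_1+\|g\|\|y\|$, and hence $\|g\|^2\le2\|g\|_1+\|y\|^2$.

Finally,

$$\sum\|\Delta g\|^2\le2\sum\langle g^{k+1},\Delta g^k\rangle+\|g^0\|^2 .$$

Apply (5.4) together with $2\alpha\|g\|\|\sigma\|\le\sqrt\alpha(\alpha\|g\|^2+\|\sigma\|^2)$. The result is

$$\alpha\sum\|\Delta g\|^2\le16K\delta Z+K\sqrt\delta\,(Y+Z)+O(1).$$

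The two estimates imply the assertion. ∎

**Theorem 5.4.** *Under Assumption 5.1, (1.2) applied to (5.1) converges from every initial iterate. If, in addition, $x^*$ is the only solution and $x^0\ge-\mathbf 1$, then for all $N$,*

$$Y+Z\le C\big(V^0/\alpha+\Psi(\zeta^0)+\|y^0\|^2+\|A\tilde x^0\|^2\big), \tag{5.5}$$

*where $C$ depends only on $\epsilon$ and $K$.*

*Proof.* Write $v=\Delta(g+\hat g)$, so that $A_{[1]}\Delta\tilde x=\Delta y-v$. Condition (a) gives

$$(2-\epsilon)\|\Delta\tilde x\|^2\ge\alpha\|\Delta y\|^2-2\alpha\|\Delta y\|\|v\| .$$

Since $\|\Delta y\|\|v\|\le\frac\epsilon{16}\|\Delta y\|^2+\frac4\epsilon\|v\|^2$, we obtain

$$\tfrac12\big(\alpha\|\Delta y\|^2-\|\Delta\tilde x\|^2\big)\le\tfrac14\big(1-\tfrac\epsilon4\big)\alpha\|\Delta y\|^2+\tfrac4\epsilon\alpha\|v\|^2 .$$

We have $\alpha\sum\|\Delta y\|^2\le4Y+O(1)$. Lemmas 5.2 and 5.3, followed by (5.3), thus yield

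$$\frac\epsilon4Y\le\frac{201K\sqrt\delta}{\epsilon}(Y+Z)+O(1)\le\frac\epsilon8Y+O(1).$$

Hence $Y$ and $Z$ are bounded in $N$, and Corollary 3.2 gives convergence.

Every $O(1)$ above is bounded by a constant multiple of the bracket in (5.5), plus multiples of $\|x^N-x^*\|^2$, $\|d^N\|^2$, $\|y^N\|^2$ and $r^T\tilde x^N$. When $x^*$ is unique, these last terms tend to zero. Letting $N\to\infty$ proves (5.5). ∎

## 6. Critical step size for the random assignment problem

Let the $c_{ij}$ be independent and uniform on $[0,1]$, and let $\beta=\kappa/n$ with $\kappa>0$ fixed. After a rescaling and a shift of the multiplier, the experiment in [8] is the case $\kappa=1/2$. We write

$$L=\log n,\qquad\tau=30L^2/n,$$

and use "w.h.p." for "with probability tending to one". All estimates are for large $n$.

### 6.1. The optimal basis

An *optimal dual pair* $(u,z)$ satisfies $u_i+z_j\le c_{ij}$, with equality on the optimal assignment, which is almost surely unique. The following is a crude version of a bound of Frieze and Sorkin [6].

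**Lemma 6.1.** *W.h.p., every optimal dual pair satisfies $\max u+\max z\le\tau$.*

*Proof.* Consider the bipartite graph of entries at most $\tau_0=8L/n$. The probability that some set of $s$ vertices on one side has fewer than $\min\{2s,\lfloor n/2\rfloor+1\}$ neighbors is at most $2n^{3s}(1-\tau_0)^{sn/2}\le2n^{-s}$. So w.h.p. there is no such set for any $s\ge1$.

If $c_{ij}\le\tau_0$ and row $i$ is assigned to column $a$, then $z_a\ge-u_i\ge z_j-\tau_0$. Iterating $k=\lceil\log_2n\rceil$ times, we find that more than half of the columns have $z_a\ge\max z-k\tau_0$. The analogous statement holds for the rows. An entry at most $\tau_0$ joins these two sets, so $\max u+\max z\le(2k+1)\tau_0\le\tau$. ∎

On this event we may shift the pair so that $\max z=0$. Since assigned entries are nonnegative, we then have

$$0\le u_i\le\tau,\qquad-\tau\le z_j\le0. \tag{6.1}$$

We next select a particular dual pair. Conditioning on an optimal basis goes back to Karp [10] and to Dyer, Frieze and McDiarmid [5]. The rooted selection below, its exact density and its connection with the matrix-tree theorem are used by Mordant [13]; see also [2]. We derive the facts that we need.

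Let $\pi(a)$ be the row assigned to column $a$, and let $o$ be the column assigned to row $n$. Give the arc $a\to j$ between columns the length $c_{\pi(a)j}-c_{\pi(a)a}$. Almost surely, all cycles have positive length and shortest paths are unique. Let $\phi(a)$ be the successor of $a$ on its shortest path to $o$, and put $\phi(o)=o$. Thus $\phi$ is a *rooted tree*, meaning a map whose only cycle is a fixed point.

The entries $(\pi(a),a)$ and $(\pi(a),\phi(a))$ form a spanning tree $T$ with at most two entries in each row. Solve $t_{ij}:=u_i+z_j=c_{ij}$ on $T$, fixing one component of $z$. This gives an optimal dual pair, which we call *canonical*. Almost surely, $(\pi,\phi)$ is the only pair of this form for which $(u,z)$ is dual feasible.

The change of variables from the costs on $T$ to $(u,z)$ has determinant $\pm1$. Hence $(\pi,\phi,u,z)$ has density

$$\prod_{e\in T}\mathbf 1\{0\le t_e\le1\}\prod_{e\notin T}(1-t_e^+)^+. \tag{6.2}$$

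Given $(\pi,\phi,u,z)$, the costs outside $T$ are independent and uniform on $[t_e^+,1]$. Taking the expectation of the sum of all costs gives $n^2/2\ge\frac12\mathbb E\sum_et_e^++\frac12(n-1)^2$. We obtain Karp's estimate

$$\mathbb E\sum_et_e^+\le2n. \tag{6.3}$$

### 6.2. Convergence below the threshold

**Lemma 6.2.** *Fix $\epsilon\in(0,1)$. W.h.p., there are an optimal dual pair and a partition for which Assumption 5.1 holds for all $\alpha\le(4-\epsilon)\log L/L$, with parameters $\epsilon/4$ and $K=13$.*

*Proof.* Let $r'$ be the canonical reduced costs. Let $r''$ be those obtained with the roles of rows and columns exchanged, and take $r=(r'+r'')/2$. If $r_e\le s$, then both $r'_e$ and $r''_e$ are at most $2s$.

Conditionally on $(\pi,\phi,u,z)$ with $\max t_e\le1/2$, the events $r'_e\le2s$ for $e\notin T$ are independent and have probability at most $4s$. Use $r'$ for rows and $r''$ for columns. The probability that the event of Lemma 6.1 holds and a given line has at least $j+2$ entries with $r_e\le s$ is then at most

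$$(4\mathrm e\,ns/j)^j. \tag{6.4}$$

Put $s_1=(\log L)^2/(nL)$ and $s_2=\sqrt L/n$, and define

$$E_1=\{r_e\le s_1\},\qquad E_2=\{s_1<r_e\le s_2\},\qquad E_3=\{r_e>s_2\}.$$

*Condition (a).* Let $j_1=\lceil(\frac12+\frac\epsilon{20})L/\log L\rceil$. For $(s,j)=(s_1,j_1)$, the bound (6.4) is $n^{-1-\epsilon/10+o(1)}$. So w.h.p. the graph $E_1$ has maximum degree at most $j_1+1$.

The conditional expected number of cycles in $\{e\notin T:r'_e\le2s_1\}$ is at most $\sum_{j\ge2}(4ns_1)^{2j}\to0$. Hence $E_1$ is w.h.p. a union of two forests. A forest of maximum degree $p$ has adjacency norm at most $2\sqrt p$. Since $A_{[1]}A_{[1]}^T$ is the sum of the degree and adjacency matrices,

$$\alpha\|A_{[1]}\|^2\le\alpha\big(j_1+1+4\sqrt{j_1+1}\big)\le2-\epsilon/4 .$$

*Condition (b).* For $s=s_2$ and $j=\lceil3L/\log L\rceil$, (6.4) is $n^{-3/2+o(1)}$. This gives the degree bound with $K=13$. Also $\alpha\beta/s_1\le4\kappa/\log L\to0$.

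*Condition (c).* W.h.p., in every line, the $j$th smallest reduced cost in $E_3$ is at least $j/(3n\sqrt L)$ for all $j$. For $j\le3L$ this follows from the definition of $E_3$. For $j>3L$, (6.4) bounds the failure probability by $\mathrm e^{-j}$, and we sum over $j$ and the lines.

List the entries of $E_3$ in one line in increasing order of reduced cost. For $x\in\mathcal X$,

$$\Big(\sum_jx_j\Big)^2\le2\sum_jjx_j\le6n\sqrt L\sum_jr_jx_j .$$

Summing over lines gives $\|A_{[3]}x\|^2\le12n\sqrt L\,r^Tx$. Since $\alpha\beta n\sqrt L\to0$, (c) follows. ∎

### 6.3. Cycles above the threshold

Call a row a *$q$-hub* if there are $q$ assignments that use $q$ different entries of that row and whose costs exceed the optimum by at most $2/(nL)$.

**Lemma 6.3.** *Fix $\gamma\in(0,1/6)$, and let $q=\lfloor(1-3\gamma)L/(2\log L)\rfloor$. W.h.p., there is a $q$-hub.*

The proof is given in the appendix.

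**Lemma 6.4.** *If there is a $q$-hub with $q\ge2$ and $\omega(\alpha)-2/q>4/(\kappa L)$, then (1.2) has a cycle of period two.*

*Proof.* Let $\bar x$ be the average of the $q$ assignments. Let $h$ equal $1/q$ on their entries in the hub row and zero elsewhere. Then $\bar x\pm h\in\mathcal X$, $\|Ah\|^2=1+1/q$ and $\|h\|_D^2=2/q$.

The left side of (3.2) is at most $2/(nL)$. The right side is at least $\frac\kappa{2n}(\omega(\alpha)-2/q)$, which is larger. Lemma 3.3 applies. ∎

**Theorem 6.5.** *Fix $\kappa>0$ and $\epsilon\in(0,1)$. For (5.1) with independent uniform costs and $\beta=\kappa/n$, both of the following hold w.h.p.*

1. *For every $\alpha\le(4-\epsilon)\log\log n/\log n$, (1.2) converges to a saddle point from every initial iterate.*
2. *For every $\alpha$ with $(4+\epsilon)\log\log n/\log n\le\alpha<2$, (1.2) has a cycle of period two.*

*Proof.* The first assertion follows from Lemma 6.2 and Theorem 5.4.

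For the second, choose $\gamma$ with $4/(1-3\gamma)<4+\epsilon/2$. The hub of Lemma 6.3 satisfies $2/q\le(4+\epsilon/2)\log L/L$. By monotonicity of $\omega$, uniformly over the stated range of $\alpha$,

$$\omega(\alpha)-2/q\ge(\epsilon/2-o(1))\log L/L>4/(\kappa L).$$

Now apply Lemma 6.4. ∎

### 6.4. Convergence rate in the ergodic sense

**Theorem 6.6.** *In the setting of Theorem 6.5, take $w^0=0$ and $\alpha=3\log\log n/\log n$. W.h.p., for all $N\ge1$, the average $\hat x=\frac1N\sum_{k<N}\tilde x^k$ satisfies*

$$|c^T\hat x-c^Tx^*|\le\frac{C\log^5n}{N},\qquad\frac{\|A\hat x-b\|}{\sqrt n}\le\frac{C\log^3n}{N},$$

*where $C$ depends only on $\kappa$.*

*Proof.* Take the multiplier of Lemma 6.2, normalized as in (6.1). Then $\|\lambda^*\|=O(\sqrt n\,\tau)$ and $V^0=O(nL^4)$.

We have $\zeta^0=\mathbf 1-c/(2\beta)$. W.h.p., each line has at most $L$ costs below $2\beta$, and $c^Tx^*\le n\tau$. Hence $\|y^0\|^2$, $\|A\tilde x^0\|^2$ and $\Psi(\zeta^0)$ are all $O(nL^2)$. By (5.5) and (5.3), $Z=O(nL^4/\alpha)$ and $V^N=O(nL^4)$, uniformly in $N$. Therefore

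$$r^T\hat x\le\frac{\beta Z}N=O\Big(\frac{L^4}{\alpha N}\Big),\qquad\|A\hat x-b\|=\frac{\|\lambda^N\|}{\alpha\beta N}=O\Big(\frac{\sqrt n\,L^2}{\alpha N}\Big).$$

The identity $c^T\hat x-c^Tx^*=r^T\hat x+(\lambda^*)^T(A\hat x-b)$ completes the proof. ∎

The ergodic estimate of [8, Theorem 5.6] carries the factor $m+1=n^2+1$ on this problem.

*Remark 6.7.* The function $4\log\log n/\log n$ exceeds $0.6$ for $4\le n\le10^8$, so a threshold of this form would look constant in experiments. Theorem 6.5 is asymptotic, however, and does not certify the particular values in [8, Table 1]. We also do not claim that the cycles attract the trajectory starting at zero.

## 7. Conclusions

For typical data, the critical step size of the ALM with full Jacobian decomposition is determined by the blocks that are tied, or nearly tied, at the solution. For generic problems with compact domains, at most $l$ blocks matter as the penalty tends to zero, and the limiting critical step size has an exact formula. For random assignment problems with penalty $\kappa/n$, the largest group of near ties in a line has size about $\log n/(2\log\log n)$, and the critical step size is asymptotically twice its reciprocal. We have not determined the threshold when $n\beta\to\infty$.

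## Appendix A. Proof of Lemma 6.3

We use the canonical pair of section 6.1 and index each row by the column assigned to it. Give the arc $a\to j$ the length $r_{aj}\ge0$, its canonical reduced cost. The arcs $a\to\phi(a)$ have length zero. A directed cycle defines an assignment whose excess cost is the length of the cycle. It therefore suffices to find a vertex with $q$ outgoing arcs, each lying on a closed walk of length at most $2/(nL)$.

**Step 1: Reduction to exponential costs.** Relabel the columns so that $z_1\ge\dots\ge z_n$. Put $\nu=\lceil n/2\rceil$ and $S(u)=\sum_j(u+z_j)^+$. Call $z$ *typical* if

$$z_1-z_n\le\tau\qquad\text{and}\qquad S(-z_\nu)\le\log L .$$

For $a\ge\nu$ we have $u_a\ge-z_a\ge-z_\nu$. So (6.3) gives $\mathbb ES(-z_\nu)\le4$. By Markov's inequality and (6.1), w.h.p. $z$ is typical and $\max t_e\le\tau$.

For independent standard exponential costs, the density (6.2) is replaced by

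$$\prod_{e\in T}\mathbf 1\{t_e\ge0\}\prod_{e}\mathrm e^{-t_e^+}. \tag{A.1}$$

In that model, the reduced costs outside $T$ are conditionally independent, each equal to $(-t_e)^+$ plus a standard exponential variable. They stochastically dominate the reduced costs of the uniform model, and increasing reduced costs cannot create a hub.

When $\max t_e\le\tau$, the density (6.2) is at most $\mathrm e^{2n\tau}=\mathrm e^{60L^2}$ times (A.1). It thus suffices to prove, in the exponential model and for typical $z$, that

$$\mathbb P(\text{no }q\text{-hub}\mid z)\le n\,\mathrm e^{-L^3}. \tag{A.2}$$

**Step 2: Reduction to independent rows.** Fix a typical $z$, and define

$$W_a=\int_{-z_a}^\infty\mathrm e^{-S(u)}du,\qquad G_a=\sum_jW_{\max(a,j)}=\int_{-z_a}^\infty S'(u)\mathrm e^{-S(u)}du=\mathrm e^{-S(-z_a)} .$$

Let $\mathbb Q$ be the following law, under which the rows are independent. The pair $(u_a,\phi(a))$ has density

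$$G_a^{-1}\mathrm e^{-S(u)}\,\mathbf 1\{u+z_a\ge0,\ u+z_j\ge0\}$$

at $(u,j)$. Given this pair, $r_{aa}=r_{a\phi(a)}=0$, and the other $r_{aj}$ are distributed as in Step 1. By (A.1), the true conditional law is $\mathbb Q$ conditioned on $\phi$ being a rooted tree.

That event has probability exactly $1/n$. To see this, consider the Laplacian of the complete graph with weights $W_{\max(a,j)}$. For $k=2,\dots,n$, the vector $(1,\dots,1,-(k-1),0,\dots,0)$ with $k-1$ ones is an eigenvector with eigenvalue $G_k$. By the matrix-tree theorem, the spanning trees have total weight $\frac1n\prod_{k\ge2}G_k$. Choosing the root contributes the factor $\sum_oW_o=G_1$, and we divide by $\prod_aG_a$.

So (A.2) follows once we find the required vertex with $\mathbb Q$-probability at least $1-\mathrm e^{-L^3}$.

**Step 3: Estimates for one row.** Under $\mathbb Q$,

$$\mathbb Q(u_a\ge-z_\nu)=\min\{1,G_\nu/G_a\}\ge1/L. \tag{A.3}$$

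Given $u_a$, the vertex $\phi(a)$ is uniform on an initial segment of $\{1,\dots,n\}$. Hence

$$\mathbb Q(\phi(a)\le\nu)\ge\tfrac12,\qquad\mathbb Q(\phi(a)=j)\ge\frac1{nL}\quad(j\le\nu). \tag{A.4}$$

Moreover, $G_a\ge\nu W_{\max(a,\nu)}$, $W_\nu\ge G_\nu/n\ge1/(nL)$ and $W_1\le W_\nu+\tau$. Thus, for every $j$,

$$\mathbb Q(\phi(a)=j)\le\frac{W_1}{\nu W_\nu}\le\frac{L^4}n. \tag{A.5}$$

On the event in (A.3), the lengths $r_{aj}$ with $j\le\nu$ and $j\notin\{a,\phi(a)\}$ are independent standard exponential variables.

Call an arc $a\to j$ with $j\notin\{a,\phi(a)\}$ *short* if $r_{aj}\le1/(nL^3)$. A given arc is short with probability at most $1/(nL^3)$. By (A.3), row $a$ has a short arc with probability at least $L^{-5}$.

**Step 4: A search procedure.** We expose rows one at a time and mark vertices as they are reached. Only marked vertices are exposed, and a marked vertex not yet exposed is called *pending*. At most $n^{1-\gamma}$ vertices will ever be marked. All probability bounds below hold conditionally on the past.

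A *fork* from a pending vertex follows $\phi$, marking and exposing successive vertices, until it meets a row $a$ with a short arc. It then marks $\phi(a)$ and the head of one short arc, and leaves both pending. The fork is abandoned after $\lfloor L^7\rfloor$ rows, or as soon as a $\phi$-arc or short arc of an exposed row points to a previously marked vertex. By Step 3, its failure probability is at most

$$(1-L^{-5})^{\lfloor L^7\rfloor}+2L^{11}n^{-\gamma}\le n^{-\gamma/2}.$$

A *search* from a pending vertex iterates forks for $k_0=\lceil(1-2\gamma)\log_2n\rceil$ generations. Each of the $2^{k_0}$ possible leaves is lost with probability at most $k_0n^{-\gamma/2}$. By Markov's inequality, with probability at least $1-2k_0n^{-\gamma/2}$, the search produces at least $n^{1-2\gamma}/2$ pending leaves. Each leaf is within distance $k_0/(nL^3)\le2/(nL^2)$ of the starting vertex. A search marks $O(n^{1-2\gamma}L^7)$ vertices.

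**Step 5: Closing the walks.** Let $M=\lceil L^3\rceil$. First make $M$ attempts to build a path. In each attempt, mark a new vertex and follow $\phi$ for $\lceil n^{1/3}\rceil$ steps, marking the vertices and stopping if a previously marked one is hit. Call the path *good* if it is completed and contains at least $n^{1/3}/4$ vertices $j\le\nu$. By (A.4) and (A.5), each attempt gives a good path with probability $1-o(1)$. The last vertex of a good path is pending.

After all these attempts, perform the following trial for each good path $\Gamma$.

1. Search from the last vertex of $\Gamma$.
2. Expose the leaves until some leaf $a$ has $q$ arcs of length at most $1/(nL)$ to unmarked vertices other than $\phi(a)$. Mark these vertices $j_1,\dots,j_q$.
3. Search from each $j_s$, and expose its leaves until the $\phi$-arc of one of them enters $\Gamma$.

In part 2, each leaf has at least $n/3$ candidate vertices $j\le\nu$. By (A.3) and the binomial distribution, it succeeds with probability at least

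$$\frac1{2L}(7Lq)^{-q}\ge\frac{\mathrm e^{-2q\log L}}{2L}\ge\frac{n^{3\gamma-1}}{2L}.$$

In part 3, each leaf succeeds with probability at least $n^{-2/3}/(4L)$, by (A.4). Each successful search supplies at least $n^{1-2\gamma}/2$ leaves, and $\gamma<1/6$. A union bound over the $q+1$ searches and their leaf tests shows that the trial succeeds with probability $1-o(1)$.

The whole procedure marks $O(Mq\,n^{1-2\gamma}L^7)\le n^{1-\gamma}$ vertices, as required. For large $n$, each attempt and each trial fails with conditional probability at most $\mathrm e^{-6}$. Either more than half of the attempts fail, or at least $M/2$ trials are made. So the probability that no trial succeeds is at most

$$2^M\mathrm e^{-3M}+\mathrm e^{-3M}\le\mathrm e^{-L^3}.$$

In a successful trial, we can go from $a$ to $j_s$, then to a leaf, then along $\Gamma$ to its last vertex, and finally back to $a$. This closed walk has length at most $1/(nL)+4/(nL^2)\le2/(nL)$. This holds for $s=1,\dots,q$, which proves (A.2) and the lemma. ∎
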